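\documentclass[a4paper,12pt,oneside]{amsart}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Recurrence and a reverse Faber--Krahn inequality]{On recurrence of the Lindley process in every dimension and a reverse Faber--Krahn inequality on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that among convex domains of given volume on a sphere of any dimension, lunes are the only maximizers of the first Dirichlet eigenvalue. This yields a recurrence criterion for the multidimensional Lindley process with arbitrarily dependent coordinates. Suppose that the increments have finite variance, and let $\rho$ be the limiting probability that the underlying random walk lies in the non-negative orthant. In every dimension the process is recurrent if $\rho>1/4$ and transient if $\rho\le\Phi(-1)\approx0.1587$, where $\Phi$ is the standard normal distribution function. As dimension-free thresholds, both constants are optimal. Without any moment assumption we prove recurrence when $\rho\ge9/10$.
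\end{abstract}

\maketitle

\section{Introduction}

Let $Y,Y_1,Y_2,\ldots$ be independent and identically distributed random vectors in $\R^d$, and put $S_0=0$ and $S_n=Y_1+\cdots+Y_n$. The multidimensional Lindley process (LP) is the Markov chain
\begin{align*}
W_0=w_0\ge0\quad\text{and}\quad W_n=\max\{W_{n-1}-Y_n,0\},\quad n\ge1,
\end{align*}
where maxima and inequalities are taken coordinatewise. It records the waiting times in $d$ queues whose inputs may depend on each other. We call the LP \emph{recurrent} if $\liminf_n|W_n|<\infty$ a.s., and \emph{transient} if $|W_n|\to\infty$ a.s. One of the two always holds, and the starting point plays no role, see Lemma~\ref{lem:dichotomy}.

In dimension one the type of the process can be read from the probabilities of positivity. The LP is recurrent unless $S_n\to-\infty$ a.s., that is, exactly when $\sum_n n^{-1}\p(S_n\ge0)=\infty$, see \textsc{Feller} \cite[Ch.~XII]{Feller}.

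\textsc{Cygan and Kloas} \cite{CK} obtained a criterion of this kind in the plane. They considered two independent oscillating lattice walks attracted to stable laws, with positivity parameters $\rho_i=\lim_n\p(S_n^i>0)$, and proved that the LP is recurrent if $\rho_1+\rho_2>1$. They also proved recurrence for two independent centred coordinates of finite variance and, in any dimension, for positive recurrent coordinates. Dependent planar increments were treated by \textsc{Peign\'e and Woess} \cite{PW}. For centred increments with correlation $r\in(-1,1)$ and a finite moment of order $\max\{2+\delta,\pi/\arccos(-r)\}$, for some $\delta>0$, they showed that the LP is recurrent if and only if $r\ge0$. In terms of the \emph{orthant probability}
\begin{align}\label{eq:rho}
\rho=\lim_{n\to\infty}\p(S_n\ge0),
\end{align}
which here equals $\frac14+\frac1{2\pi}\arcsin r$, their condition reads $\rho\ge1/4$.

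The argument of \cite{PW} rests on the asymptotics of exit times from cones due to \textsc{Denisov and Wachtel} \cite{DW}. For $d\ge3$ the same route leads to the first Dirichlet eigenvalue of a spherical simplex. No general formula for this eigenvalue is known even for triangles, see \textsc{Bogosel, Perrollaz, Raschel and Trotignon} \cite{BPRT}. Our aim is to determine how much the single number $\rho$ says about recurrence, whatever the dimension and the dependence. When $\e|Y|^2<\infty$, the limit \eqref{eq:rho} exists and Theorem~\ref{thm:LP} gives the following answer.

\vspace*{0.1cm}
\noindent 1) If $\rho>1/4$, the LP is recurrent. The planar threshold is thus sufficient in every dimension, and there is no dimension $d\ge2$ in which it can be lowered.

\vspace*{0.1cm}
\noindent 2) If $\rho\le\Phi(-1)$, the LP is transient.

\vspace*{0.1cm}
\noindent 3) Every value of $\rho$ strictly between these constants is taken both by a transient LP and, in a sufficiently high dimension, by a recurrent LP.

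\vspace*{0.1cm}
\noindent Statement 1) fails for heavy tails. However, Theorem~\ref{thm:general} shows that $\rho\ge9/10$, even in the Ces\`aro sense, implies recurrence for every law of $Y$ in every dimension.

The main work lies in statement 1), which needs a sharp upper bound for the eigenvalue in terms of the volume. The Faber--Krahn inequality goes the other way: caps minimize $\lambda_1$ among spherical domains of given volume, see \textsc{Sperner} \cite{Sperner} and \textsc{Friedland and Hayman} \cite{FH}. In Euclidean space there is no upper bound by the volume alone, since convex domains can be long and thin. The known estimates involve further geometric quantities, cf.\ \textsc{Freitas and Krej\v{c}i\v{r}\'ik} \cite{FK}. On the sphere a convex domain cannot be longer than $\pi$, and we solve the resulting extremal problem. Theorem~\ref{thm:main}, our principal result, says that every convex domain $D\subsetneq\Sph^n$, $n\ge2$, satisfies
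\begin{align}\label{eq:RFK}
\lambda_1(D)\le a(a+n-1),\quad\text{where }a=\frac{|\Sph^n|}{2|D|}.
\end{align}
Equality holds exactly for lunes, that is, for intersections of two hemispheres. To our knowledge this is new already on $\Sph^2$. The closest result we know is that of \textsc{Bezdek and Schneider} \cite{BS}, by which lunes maximize the volume among spherically convex sets of given inradius.

Section~\ref{sec:cones} contains the proof of \eqref{eq:RFK}. It integrates a curvature identity for harmonic functions against the Gaussian measure of a cone, and bounds the boundary term by the spherical Gauss--Bonnet theorem. Section~\ref{sec:LP} deals with the LP, first under finite variance and then for arbitrary increments.

\vspace*{0.2cm}
\noindent\textit{Notation.} We write $\gamma$ for the standard Gaussian measure on $\R^m$ and $\varphi$ for its density. The standard normal distribution function is $\Phi$, and $(B_t)$ is a standard Brownian motion in $\R^m$ started at $0$.

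\section{Spectral tools for convex cones}\label{sec:cones}

In this section a \emph{convex cone} is a non-empty open convex cone $K\subsetneq\R^m$. It is \emph{pointed} if $\overline K$ contains no line. It is a \emph{wedge} if it is the intersection of two open half-spaces, not necessarily distinct. The convex domains in $\Sph^{m-1}$ are the sets $D=K\cap\Sph^{m-1}$, and the lunes are those which come from wedges. Note that $\gamma(K)=|D|/|\Sph^{m-1}|$.

For $m\ge2$, let $\psi>0$ be the first Dirichlet eigenfunction of $D$, normalized in $L^2$. Define $p=p(K)>0$ and $u$ by
\begin{align*}
p(p+m-2)=\lambda_1(D),\qquad u(x)=|x|^p\,\psi(x/|x|).
\end{align*}
The function $u$ is positive and harmonic in $K$, and it vanishes continuously on $\partial K$. For a half-line we put $p=1$ and $u(x)=|x|$. Euler's relation $\langle x,\nabla u\rangle=pu$ shows that $\nabla u\ne0$ in $K$.

Let $\tau^B_y$ be the exit time of $y+B_t$ from $K$. By \textsc{Ba\~nuelos and Smits} \cite{BaSm}, see also \cite[Lemma~18]{DW}, there is $c=c(K)>0$ such that, for every $y\in K$ and every non-empty open set $A\subset K$,
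\begin{align}
\lim_{t\to\infty}t^{p/2}\,\p(\tau^B_y>t)&=c\,u(y),\label{eq:BM1}\\
\liminf_{t\to\infty}t^{p/2}\,\p\big(\tau^B_y>t,\ y+B_t\in\sqrt t\,A\big)&>0.\label{eq:BM2}
\end{align}
In particular $p(K\times\R^k)=p(K)$. A wedge of angle $\alpha\in(0,\pi]$ has $p=\pi/\alpha$ and Gaussian measure $\alpha/(2\pi)$. The next theorem is therefore equivalent to \eqref{eq:RFK}, including the case of equality.

\begin{theorem}\label{thm:main}
Every convex cone $K\subsetneq\R^m$, $m\ge1$, satisfies
\begin{align*}
p(K)\le\frac1{2\gamma(K)}.
\end{align*}
Equality holds if and only if $K$ is a wedge.
\end{theorem}

We first introduce the curvatures of the level sets of $u$. For $m\ge3$ and $x\in K$, put
\begin{align*}
N=\frac{\nabla u}{|\nabla u|},\qquad M=\frac{\nabla^2u}{|\nabla u|}.
\end{align*}
Let $\kappa_1,\ldots,\kappa_{m-1}$ be the eigenvalues of the quadratic form $-M$ restricted to $N^\perp$. They are the principal curvatures of the level set through $x$. We denote their $k$-th elementary symmetric polynomial by $\sigma_k$, with $\sigma_0=1$.

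Convexity of level sets of harmonic functions is a classical subject going back to \textsc{Gabriel} \cite{Gabriel}. The short argument below follows the method of \textsc{Brascamp and Lieb} \cite{BL}.

\begin{lemma}\label{lem:convex}
The function $\log u$ is concave on $K$. Consequently $\kappa_i\ge0$ for all $i$.
\end{lemma}

\begin{proof}
For a finite set $F\subset(0,t]$, the function $y\mapsto\p(y+B_s\in\overline K,\ s\in F)$ is a marginal of a log-concave function. It is thus log-concave by the theorem of \textsc{Pr\'ekopa} \cite{Prekopa}. Let $F$ increase to a dense subset of $(0,t]$. Brownian motion crosses a supporting hyperplane immediately after it hits $\partial K$, so the limit is $\p(\tau_y^B>t)$. By \eqref{eq:BM1}, $u$ is a pointwise limit of log-concave functions. Finally, the forms $\nabla^2\log u$ and $\nabla^2u/u$ coincide on $N^\perp$.
\end{proof}

We need two facts about the conic intrinsic volumes $v_0,\ldots,v_m$ of $\overline K$. These are non-negative numbers with sum one, and $v_m=\gamma(K)$. Let $G$ have law $\gamma$. The Gaussian Steiner formula, see \textsc{McCoy and Tropp} \cite[Proposition~3.3]{MT}, reads
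\begin{align}\label{eq:Steiner}
\p\big(\operatorname{dist}(G,\overline K)\le t\big)=\sum_{j=0}^m v_{m-j}\,\p(\chi_j\le t),\quad t\ge0,
\end{align}
where $\chi_j$ is the length of a standard Gaussian vector in $\R^j$. Since $\overline K$ is not a linear subspace, the spherical Gauss--Bonnet theorem, see \textsc{Schneider and Weil} \cite[Theorem~6.5.5]{SW}, gives
\begin{align}\label{eq:GB}
v_m+v_{m-2}+v_{m-4}+\cdots=\tfrac12.
\end{align}

The key step is an exact formula for $p(K)\gamma(K)$. The pointwise identity \eqref{eq:pointwise} in its proof is classical. Integrated identities of a similar kind are used in potential theory, cf.\ \textsc{Agostiniani and Mazzieri} \cite{AM}.

\begin{lemma}\label{lem:identity}
Let $m\ge3$, and let $K$ be a pointed convex cone such that $\partial K\setminus\{0\}$ is a $C^\infty$ hypersurface. Then
\begin{align}\label{eq:identity}
p(K)\gamma(K)+2\int_K\sigma_2\dd\gamma=v_m+v_{m-2}.
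\end{align}
\end{lemma}

\begin{proof}
By boundary regularity and Hopf's lemma, $u$ is smooth on $\overline K\setminus\{0\}$ and its gradient does not vanish there. On $\partial K\setminus\{0\}$ the vector $N$ is the inner normal, and the $\kappa_i$ are the principal curvatures of $\partial K$. The one in the radial direction is zero.

Put $w=\log|\nabla u|$. As $u$ is harmonic, differentiation gives
\begin{align*}
\nabla w=MN,\qquad \Delta w=\|M\|^2-2|MN|^2,
\end{align*}
where $\|\cdot\|$ is the Hilbert--Schmidt norm. The matrix $M$ has trace zero. In an orthonormal basis consisting of the principal directions and $N$, it therefore has the form
\begin{align*}
M=\begin{pmatrix}-\operatorname{diag}(\kappa_1,\ldots,\kappa_{m-1})&b\\ b^{\mathsf T}&\sigma_1\end{pmatrix}
\end{align*}
for some $b\in\R^{m-1}$. It follows that $\langle\nabla w,N\rangle=\sigma_1$ and
\begin{align}\label{eq:pointwise}
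\Delta w=\sum_i\kappa_i^2+2|b|^2+\sigma_1^2-2\big(|b|^2+\sigma_1^2\big)=-2\sigma_2.
\end{align}
Moreover $\langle x,\nabla w\rangle=p-1$, because $|\nabla u|$ is homogeneous of degree $p-1$. Hence
\begin{align*}
\operatorname{div}(\varphi\nabla w)=\varphi\,\big(\Delta w-\langle x,\nabla w\rangle\big)=-\varphi\,(2\sigma_2+p-1).
\end{align*}
We integrate this over $K\cap\{\varepsilon<|x|<R\}$. Since $|\nabla w|\le C/|x|$, the flux through the inner sphere is $O(\varepsilon^{m-2})$, and the flux through the outer sphere tends to zero as $R\to\infty$. The outer normal on $\partial K$ is $-N$, so in the limit
\begin{align}\label{eq:flux}
(p-1)\gamma(K)+2\int_K\sigma_2\dd\gamma=\int_{\partial K}\sigma_1\varphi\dd S.
\end{align}

It remains to identify the right-hand side. Let $K^\circ$ be the polar cone, which consists of the points whose nearest point in $\overline K$ is the origin. The map $(y,t)\mapsto y-tN(y)$ is a bijection from $(\partial K\setminus\{0\})\times(0,\infty)$ onto $\R^m\setminus(\overline K\cup K^\circ)$. Its Jacobian is
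\begin{align*}
\prod_{i}(1+t\kappa_i)=\sum_{k=0}^{m-2}t^k\sigma_k.
\end{align*}
The point $y-tN(y)$ is at distance $t$ from $\overline K$. Since $y\perp N(y)$, we also have $\varphi(y-tN(y))=\varphi(y)e^{-t^2/2}$. On $K^\circ$ the distance from $\overline K$ equals $|x|$. Thus the law of $\operatorname{dist}(G,\overline K)$ has on $(0,\infty)$ the density
\begin{align*}
e^{-t^2/2}\Big(\sum_{k=0}^{m-2}t^k\int_{\partial K}\sigma_k\varphi\dd S+C't^{m-1}\Big)
\end{align*}
for some constant $C'$. The density of $\chi_j$ is proportional to $t^{j-1}e^{-t^2/2}$, and that of $\chi_2$ is exactly $te^{-t^2/2}$. Comparing the coefficient of $t$ with \eqref{eq:Steiner}, and using $m\ge3$, we find $\int_{\partial K}\sigma_1\varphi\dd S=v_{m-2}$. Adding $\gamma(K)=v_m$ to both sides of \eqref{eq:flux} gives \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a rotation, $K=K'\times\R^k$ with $K'$ pointed, and the two cones have the same exponent and the same Gaussian measure. The cone $K$ is a wedge exactly when $K'$ has dimension at most two, and then equality holds. It thus suffices to prove the strict inequality for pointed $K$ and $m\ge3$.

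Since $K$ is pointed, the set
\begin{align*}
U=\big\{\xi\in\Sph^{m-1}:\langle\xi,x\rangle>0\text{ for all }x\in\overline K\setminus\{0\}\big\}
\end{align*}
is open and non-empty. For $\xi\in U$ the slice $K_\xi=\{x\in K:\langle\xi,x\rangle=1\}$ is bounded. Exhausting one such slice by smooth convex bodies, we obtain cones $K_j$ which satisfy the assumptions of Lemma~\ref{lem:identity} and increase to $K$. We mark the objects attached to $K_j$ by the index $j$.

Every function in $C_c^\infty(D)$ is supported in some $D_j$, so $\lambda_1(D_j)\to\lambda_1(D)$ and $p_j\to p$. The functions $\psi_j$, extended by zero, form a non-negative minimizing sequence for the Rayleigh quotient of $D$. As $\lambda_1(D)$ is simple, $\psi_j\to\psi$ in $L^2$. Hence $u_j\to u$ in $L^2_{\mathrm{loc}}(K)$. These functions are harmonic, so their derivatives converge locally uniformly. In particular $\sigma_{2,j}\to\sigma_2$ pointwise in $K$, and $\sigma_{2,j}\ge0$ by Lemma~\ref{lem:convex}. Now \eqref{eq:GB}, \eqref{eq:identity} and Fatou's lemma yield
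\begin{align}\label{eq:defect}
p(K)\gamma(K)+2\int_K\sigma_2\dd\gamma\le\frac12.
\end{align}

The function $\sigma_2$ is continuous and non-negative. To finish, we show that it does not vanish identically. Suppose that it does. Then at each point at most one $\kappa_i$ is non-zero. The Gauss map $N\colon\{u=1\}\to\Sph^{m-1}$ therefore has rank at most $1<m-1$ everywhere. By Sard's theorem its image has measure zero.

On the other hand, let $\xi\in U$. The function $u$ is positive on $K_\xi$ and vanishes on its relative boundary, so it attains its maximum over $K_\xi$ at some $x\in K_\xi$. There $\nabla u(x)=\lambda\xi$, with $\lambda=\langle x,\nabla u(x)\rangle=pu(x)>0$. Thus $N(x)=\xi$. Since $N$ is constant along rays, $\xi$ belongs to the image of the Gauss map. This image then contains the open set $U$, a contradiction.
\end{proof}

For the LP the critical exponent is $p=2$. For $m\ge2$ consider the circular cone
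\begin{align*}
C_m=\Big\{x\in\R^m:\ x_1>\sqrt{(x_2^2+\cdots+x_m^2)/(m-1)}\Big\},\qquad\delta_m=\gamma(C_m).
\end{align*}
The polynomial $x_1^2-(x_2^2+\cdots+x_m^2)/(m-1)$ is harmonic, so $p(C_m)=2$. We have $\delta_2=\frac14$ and $\delta_3=\frac12(1-1/\sqrt3)$. In general $\delta_m=\e\,\Phi(-\sqrt V)$, where $V=\chi_{m-1}^2/(m-1)$ has mean one. The function $v\mapsto\Phi(-\sqrt v)$ is strictly convex, so Jensen's inequality and the law of large numbers give
\begin{align}\label{eq:delta}
\delta_m>\Phi(-1)\quad\text{and}\quad\lim_{m\to\infty}\delta_m=\Phi(-1).
\end{align}

\begin{corollary}\label{cor:two}
Let $K\subsetneq\R^m$ be a convex cone.\\
1. If $\gamma(K)>1/4$, or if $\gamma(K)=1/4$ and $K$ is not a wedge, then $p(K)<2$.\\
2. If $\gamma(K)<\delta_d$ for some $d\ge\max\{m,2\}$, then $p(K)>2$.
\end{corollary}

\begin{proof}
The first part is contained in Theorem~\ref{thm:main}. For the second, apply the spherical Faber--Krahn inequality \cite{Sperner,FH} to $K\times\R^{d-m}$. Its exponent is at least that of the circular cone in $\R^d$ with the same measure. That cone is strictly narrower than $C_d$, so its exponent exceeds $2$.
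\end{proof}

\section{Multidimensional Lindley process}\label{sec:LP}

For $x\ge0$ let
\begin{align*}
\tau_x=\inf\{n\ge1:\ x+S_n\not\ge0\}.
\end{align*}
The link between the LP and these exit times is well known, cf.\ \cite[Lemma~1.5]{PW}. We need a version which does not assume that $Y$ charges the open orthant.

\begin{lemma}\label{lem:dichotomy}
If $W_0=0$, then $\p(W_n\le x)=\p(\tau_x>n)$. For any starting point, the LP is recurrent if $\e\tau_x=\infty$ for some $x\ge0$, and it is transient otherwise.
\end{lemma}

\begin{proof}
The maps $w\mapsto\max\{w-y,0\}$ are monotone and $1$-Lipschitz. Changing the starting point, or finitely many increments, thus changes $(W_n)$ by a bounded sequence. So we may take $W_0=0$, and $\{\liminf_n|W_n|<\infty\}$ is a tail event.

We have $W_n=\max_{0\le k\le n}(S_k-S_n)$. Reversing the increments shows that this vector has the law of $\max_{0\le k\le n}(-S_k)$, which proves the first claim. If all $\e\tau_x$ are finite, the Borel--Cantelli lemma gives transience.

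Suppose that $\e\tau_x=\infty$, and put $A_n=\{W_n\le x\}$. By monotonicity and the Markov property, $\p(A_n\cap A_{n+k})\le\p(A_n)\p(A_k)$. The lemma of \textsc{Kochen and Stone} \cite{KS} shows that infinitely many $A_n$ occur with probability at least $1/2$. The zero-one law completes the proof.
\end{proof}

For $\mathbb Z^d$-valued increments and $W_0=0$, recurrence in our sense means that a.s.\ some state is visited infinitely often.

\subsection*{Increments with finite variance}\hspace*{\fill}\\

Assume that $\e|Y|^2<\infty$. Let $I$ be the set of indices $i$ such that $\e Y^i=0$ and $Y^i$ is not a.s.\ zero. Let $m$ be the rank of the covariance matrix of $(Y^i)_{i\in I}$. If $I\ne\emptyset$, we can write
\begin{align*}
Y^i=\langle a_i,X\rangle,\quad i\in I,
\end{align*}
where $X$ is a centred random vector in $\R^m$ with identity covariance, and the vectors $a_i$ are non-zero and span $\R^m$. Put
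\begin{align*}
K=\{y\in\R^m:\ \langle a_i,y\rangle>0\text{ for all }i\in I\}.
\end{align*}
This set is either empty or a pointed convex cone. By the law of large numbers and the central limit theorem, the limit \eqref{eq:rho} exists. It is $0$ if some $\e Y^i$ is negative. Otherwise it equals $\gamma(K)$, or $1$ when $I=\emptyset$.

The next proposition transfers the Brownian exponent to the walk. Comparisons of this kind go back to \textsc{McConnell} \cite{McConnell}, and exact asymptotics under stronger moment conditions are given in \cite{DW}. We include a proof which uses only second moments.

\begin{proposition}\label{prop:transfer}
Suppose that $\e|Y|^2<\infty$, $\e Y\ge0$, $I\ne\emptyset$ and $K\ne\emptyset$. Let $p=p(K)$.\\
1. For every $q>p$ there are $x\ge0$ and $c>0$ such that $\p(\tau_x>n)\ge c\,n^{-q/2}$ for all $n\ge1$.\\
2. If $p>2$, then $\e\tau_x<\infty$ for every $x\ge0$.
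\end{proposition}

\begin{proof}
Fix $y\in K$ such that the closed unit ball centred at $y$ lies in $K$.

To prove the first part, apply \eqref{eq:BM2} with $A=y+K$. There is an integer $T\ge2$ such that
\begin{align*}
\p\big(\tau_y^B>T,\ y+B_T\in\sqrt T\,y+K\big)>T^{-q/2}.
\end{align*}
This event is open in the space of continuous paths. Define $x(n)\ge0$ by $x_i(n)=\sqrt n\,\langle a_i,y\rangle$ for $i\in I$ and $x_i(n)=n\,\e Y^i/2$ for $i\notin I$. We use Donsker's theorem for the coordinates in $I$ and the strong law of large numbers for the others. They provide $n_0$ such that
\begin{align*}
\p\big(\tau_{x(n)}>Tn,\ x(n)+S_{Tn}\ge x(Tn)\big)\ge T^{-q/2},\quad n\ge n_0.
\end{align*}
Apply this successively with $n=n_0,Tn_0,T^2n_0,\ldots$ The Markov property and monotonicity in the starting point give $\p(\tau_{x(n_0)}>T^jn_0)\ge T^{-jq/2}$ for all $j\ge1$, and the claim follows.

For the second part, let $(Z_n)$ be the random walk with increments distributed as $X$ for which $S_n^i=\langle a_i,Z_n\rangle$, $i\in I$. Let $\eta_z$ be the exit time of $z+Z_n$ from $\overline K$. Given $x$, there is $z\in K$ with $\langle a_i,z\rangle\ge x_i$ for all $i\in I$, and then $\tau_x\le\eta_z$. So it is enough to show that $\e\eta_z<\infty$ for $z\in\overline K$.

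Since $p>2$, H\"older's inequality and \eqref{eq:BM1} show that $\e\big(3+2|B_T|^2;\,\tau_y^B>T\big)\to0$ as $T\to\infty$. Choose an integer $T$ for which this expectation is less than $1/2$. The set of paths which stay in $\overline K$ is closed, and the sequence $|Z_{Tn}|^2/n$ is uniformly integrable. By Donsker's theorem there is therefore $n_0\ge1$ such that
\begin{align}\label{eq:contract}
\e\big(3n+2|Z_{Tn}|^2;\ \eta_{\sqrt n\,y}>Tn\big)\le n/2,\quad n\ge n_0.
\end{align}
Put $L(z)=\max\{n_0,\lceil|z|^2\rceil\}$ and take $n=L(z)$. Then $\sqrt n\,y-z\in K$, whence $\eta_z\le\eta_{\sqrt n\,y}$. Also $L(z+Z_{Tn})\le3n+2|Z_{Tn}|^2$. Thus \eqref{eq:contract} gives
\begin{align*}
\e\big(L(z+Z_{TL(z)});\ \eta_z>TL(z)\big)\le L(z)/2,\quad z\in\overline K.
\end{align*}
Now run the walk in rounds. A round which starts at $z'$ lasts $TL(z')$ steps, and no new round is started once the walk has left $\overline K$. By the strong Markov property, the $j$-th round, $j\ge0$, contributes at most $2^{-j}TL(z)$ to the expected total duration. Hence $\e\eta_z\le2TL(z)$.
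\end{proof}

\begin{theorem}\label{thm:LP}
Let $d\ge2$ and $\e|Y|^2<\infty$, and let $\rho$ be the orthant probability \eqref{eq:rho}.\\
1. The LP is recurrent if $\rho>1/4$, and also if $\rho=1/4$ and $m\ge3$. Whenever $\rho>0$ and $\varepsilon>0$, there is $x\ge0$ such that the LP started at $0$ satisfies
\begin{align}\label{eq:lower}
\p(W_n\le x)\ge n^{-\frac1{4\rho}-\varepsilon}\quad\text{for all large }n.
\end{align}
2. The LP is transient if $\rho<\delta_d$, and in particular if $\rho\le\Phi(-1)$.\\
3. Let $\Phi(-1)<r<1/4$. In every dimension $d\ge2$ there is a transient LP with non-degenerate centred Gaussian increments and $\rho=r$. In some dimension there is a recurrent LP with centred Gaussian increments and $\rho=r$.
\end{theorem}

\begin{proof}
We first dispose of three degenerate cases. If some $\e Y^i<0$, then $\rho=0$ and $W_n^i\ge-S_n^i\to\infty$. From now on let $\e Y\ge0$. If $I=\emptyset$, then $\rho=1$ and each coordinate of the walk is a.s.\ bounded from below. Hence $\p(\tau_x=\infty)>0$ for large $x$, which gives recurrence and \eqref{eq:lower}.

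If $I\ne\emptyset$ and $K=\emptyset$, then $\rho=0$. By separation, $\sum_{i\in I}c_ia_i=0$ for some $c_i\ge0$ which are not all zero. Pick $j$ with $c_j>0$. Since $\sum_{i\in I}c_iS_n^i=0$, before time $\tau_x$ we have
\begin{align*}
0\le c_j(x_j+S_n^j)\le\sum_{i\in I}c_ix_i.
\end{align*}
A non-degenerate random walk leaves a bounded interval in finite expected time, so the LP is transient.

In the remaining case $K$ is a pointed convex cone with $\gamma(K)=\rho$, and it is not a wedge if $m\ge3$. Under the recurrence conditions of part 1, Corollary~\ref{cor:two} gives $p(K)<2$. Proposition~\ref{prop:transfer} with $q=2$ then yields $\e\tau_x=\infty$ for some $x$. Theorem~\ref{thm:main} gives $p(K)/2\le1/(4\rho)$, so the same proposition implies \eqref{eq:lower}. If $\rho<\delta_d$, then $p(K)>2$ by Corollary~\ref{cor:two}, and all $\e\tau_x$ are finite. Parts 1 and 2 now follow from Lemma~\ref{lem:dichotomy} and \eqref{eq:delta}.

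For part 3 we take $X$ standard Gaussian and specify the vectors $a_i$. If $d=2$, let $K$ be a wedge of measure $r$. Then $p(K)=1/(2r)>2$, and the LP is transient. If $d\ge3$, choose $a_1,a_2\in\operatorname{span}(e_1,e_2)$ which define a wedge of measure $r'\in(r,1/4)$. Put $a_i=a_1+se_i$ for $3\le i\le d$. These $d$ vectors are linearly independent for $s>0$. As $s$ runs through $(0,\infty)$, the measure $\gamma(K)$ varies continuously, with limits $r'$ and $2^{2-d}r'<1/8$. It thus takes the value $r$. The LP is transient, because its first two coordinates already form a transient LP.

To construct a recurrent example, use \eqref{eq:delta} to choose $m$ with $\delta_m<r$. Write $x=(x_1,x')\in\R\times\R^{m-1}$ and consider the polyhedral cones
\begin{align*}
K^{(s)}=\{x:\ x_1>s\,g(x')\},\quad0\le s\le1.
\end{align*}
Here $g$ is a maximum of finitely many linear forms, with $0\le g(x')\le|x'|/\sqrt{m-1}$. We take it so close to this upper bound that $\gamma(K^{(1)})<r$. Since $\gamma(K^{(0)})=1/2$, there is $s<1$ with $\gamma(K^{(s)})=r$. This cone contains a circular cone strictly wider than $C_m$, so its exponent is less than $2$. Let the $a_i$ be the inner normals of its facets. By Proposition~\ref{prop:transfer} and Lemma~\ref{lem:dichotomy} the resulting LP is recurrent.
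\end{proof}

\begin{remark}
Since $\delta_2=1/4$, the theorem determines the type of every planar LP with finite variance and $\rho\ne1/4$. We make no claim when $\rho=1/4$ and $m=2$. For centred planar increments with a moment of order greater than two, this case is recurrent by \cite{PW}.
\end{remark}

\begin{example}
Let $d=3$, and let $Y$ be centred with a finite non-singular covariance matrix and correlations $r_{ij}$. The classical formula for the Gaussian measure of an octant gives
\begin{align*}
\rho=\frac18+\frac{\Theta}{4\pi},\qquad\Theta=\arcsin r_{12}+\arcsin r_{13}+\arcsin r_{23}.
\end{align*}
Hence the LP is recurrent if $\Theta\ge\pi/2$, and it is transient if $\Theta<\pi(3/2-2/\sqrt3)\approx0.345\,\pi$.
\end{example}

\begin{example}
Consider $d$ critically loaded queues fed by one arrival stream. Thus $Y^i=T-U^i$, where the service times $U^i$ are i.i.d.\ and independent of the interarrival time $T$. We assume that $\e T=\e U^1$ and that both variances are finite and positive. With $c^2=\operatorname{Var}T/\operatorname{Var}U^1$ we have
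\begin{align*}
\rho=\p\big(c\,G_0\ge\max\{G_1,\ldots,G_d\}\big),
\end{align*}
where the $G_i$ are independent standard normal variables. If $c^2=a\log d$, then $\rho\to\Phi(-\sqrt{2/a})$ as $d\to\infty$. For fixed $a$ and large $d$, the system is therefore transient when $a<2$ and recurrent when $a\ge5$.
\end{example}

\subsection*{Arbitrary increments}\hspace*{\fill}\\

The threshold $1/4$ does not survive the removal of the moment assumption.

\begin{example}\label{ex:Cauchy}
Let $Y=(v+\zeta,v-\zeta)$, where $\zeta$ is standard Cauchy and $v=1/\sqrt3$. Then $\p(S_n\ge0)=\frac2\pi\arctan v=\frac13$ for every $n\ge1$. Fix $x\ge0$ and put $h=\max\{x_1,x_2\}$. On $\{\tau_x>k\}$ we have $|\zeta_1+\cdots+\zeta_k|\le h+vk$. The Cauchy density is symmetric and unimodal, so
\begin{align*}
\p(\tau_x>k\mid\tau_x>k-1)\le\p(|\zeta|\le h+vk)=1-\frac{2\sqrt3}{\pi k}+O(k^{-2}).
\end{align*}
Thus $\p(\tau_x>n)=O(n^{-2\sqrt3/\pi})$. As $2\sqrt3>\pi$, the LP is transient.
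\end{example}

Nevertheless, there is a threshold which is valid for all laws and all dimensions. Its proof is based on a maximal inequality for the last time that the walk spends outside the orthant. For an integer $n\ge1$, put
\begin{align*}
\ell_n=\max\{k\le n:\ S_k\not\ge0\},
\end{align*}
with $\ell_n=0$ if there is no such $k$.

\begin{lemma}\label{lem:last}
For every law of $Y$ and every $n\ge1$,
\begin{align*}
\e\,\ell_n\le2\sum_{j=1}^n\p(S_j\not\ge0).
\end{align*}
\end{lemma}

\begin{proof}
Let $1\le j\le k\le n$. On the event $\{\ell_n=k\}$, at least one of the vectors $S_j$ and $S_k-S_j$ lies outside the orthant. This event depends only on $S_k,\ldots,S_n$, so it is invariant under permutations of $Y_1,\ldots,Y_k$. Therefore
\begin{align*}
\p(\ell_n=k)\le\p(S_j\not\ge0,\ \ell_n=k)+\p(S_{k-j}\not\ge0,\ \ell_n=k).
\end{align*}
Summation over $j$ gives $k\,\p(\ell_n=k)\le2\sum_{j=1}^k\p(S_j\not\ge0,\ \ell_n=k)$. It remains to sum over $k$.
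\end{proof}

\begin{theorem}\label{thm:general}
Let $Y$ have an arbitrary law on $\R^d$, $d\ge1$. If
\begin{align*}
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\p(S_k\ge0)\ge\frac9{10},
\end{align*}
then the LP is recurrent.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:last} there is $s_0\ge1$ such that $\e\,\ell_{2s}\le0.42\,s$ for all integers $s\ge s_0$. Suppose that the LP is transient. Fix $x\ge0$ and write $\tau=\tau_x$, so that $\e\tau<\infty$.

If $s<\tau\le3s$, then $x+S_s\ge0$ and $x+S_\tau\not\ge0$, whence $S_\tau-S_s\not\ge0$. On this event $\tau-s$ is thus at most the variable $\ell_{2s}$ formed from the increments $Y_{s+1},\ldots,Y_{3s}$. That variable is independent of $\{\tau>s\}$, and we obtain
\begin{align*}
\e\big(\tau-s;\ s<\tau\le3s\big)\le0.42\,s\,\p(\tau>s),\quad s\ge s_0.
\end{align*}
Dividing by $s$ and summing over $s\ge s_0$, we get $\e F(\tau)\le0.42\,\e\tau$, where
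\begin{align*}
F(k)=\sum_{\max\{s_0,\,k/3\}\le s<k}\frac{k-s}{s}.
\end{align*}
Put $\beta=\log3-\frac23>0.43$. For $k\ge3s_0$, comparison with an integral gives
\begin{align*}
F(k)\ge\int_{k/3}^k\frac{k-s}s\dd s-2=\beta k-2.
\end{align*}
Since $F\ge0$, it follows that $F(k)\ge\beta k-3s_0$ for every $k$. Consequently $\e\tau_x\le3s_0/(\beta-0.42)$, and this bound does not depend on $x$. But $\e\tau_x\to\infty$ when all coordinates of $x$ tend to infinity, a contradiction.
\end{proof}

\begin{remark}
Suppose that the limits $\rho_i=\lim_n\p(S_n^i\ge0)$ exist. By the union bound and Theorem~\ref{thm:general}, the LP is recurrent for every dependence between the coordinates as soon as
\begin{align*}
\sum_{i=1}^d(1-\rho_i)\le\frac1{10}.
\end{align*}
This is a counterpart of the condition $(1-\rho_1)+(1-\rho_2)<1$ of \cite{CK} which needs neither independence nor attraction to a stable law. The constant $9/10$ in Theorem~\ref{thm:general} is not optimal, and we do not know the best one. Example~\ref{ex:Cauchy} shows that it cannot be replaced by $1/3$.
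\end{remark}

\end{document}
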